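\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{infthm}[theorem]{Informal Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\free}[1]{\langle #1 \rangle}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Harmonics by Cancellation: \\ An Elementary Proof that Fourier Features Emerge \\ in Invariant Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we simplify the proof of a theorem of Marchetti, Hillar, Kragic, and Sanborn, which identifies the weights of a group-invariant network with harmonics and, when they are orthonormal, with the Fourier transform. We observe that the weight at the identity element of the group is invertible. Cancelling it gives both the homomorphism property and irreducibility. The Fourier transform then follows by linear algebra, without Schur orthogonality, tensor products, or the sum-of-squares formula. The proof covers all finite groups and assumes no result from representation theory. It also sharpens the conclusion: orthonormal weights differ from the Fourier transform by unitary factors.
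\end{abstract}

\noindent\textbf{Keywords:} Invariant networks, group Fourier transform, elementary proofs

\section{Introduction and Related Work}

Neural networks trained on tasks with symmetries often develop Fourier features. Examples include networks trained for invariance \citep{sanborn} and networks trained for modular arithmetic \citep{nanda}. \citet{mhks} gave an algebraic explanation for the invariant case. They showed that if the function computed by a model determines each neuron up to a unitary operator, then invariance to a finite group forces the non-degenerate neurons to be harmonics of that group.

In this work, we give a simpler proof of their result. The closest earlier argument is their own, and we know of no other proof of the full statement. We share its first step, which turns invariance into a functional equation for the weights. \citet{agrawal} had used a similar reduction for shallow ReLU networks. \citet{shahverdi} extend this strategy to deep identifiable models. Their theorem produces group actions on the latent spaces, but does not address irreducibility or the Fourier transform. A complementary line of research asks which harmonics are learned when a network is trained on group composition \citep{he}.

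Our ingredients also have precedents outside machine learning. Symmetries of spanning families of vectors are studied in frame theory \citep{vale}, and the Fourier transform has been characterized by its effect on convolutions and shifts \citep{jaming, krukowski}. One of our steps, splitting a matrix into its columns, is the textbook way to list the irreducible modules of a sum of matrix algebras \citep[see][Section 3.3, for that classification]{etingof}. We write this step out in full.

\subsection{Overview of Results}

We prove both parts of the main result of \citet{mhks}.

\begin{infthm}[Theorem \ref{thm:main} and Corollary \ref{cor:fourier}]
Consider a model whose neurons are identifiable up to unitary operators, and which is invariant to a finite group $G$. Every non-degenerate neuron has weights $W_i(g) = A_i \rho_i(g)^\dagger$, where $A_i$ is invertible and $\rho_i$ is a harmonic. If the weights form an orthonormal basis, each harmonic of $G$ occurs exactly once and each $A_i$ is unitary.
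\end{infthm}

The idea is to prove first that $A_i = W_i(1)$ is invertible. All the weights of the neuron are multiples of $A_i$, and some linear combination of them is the identity, so this is immediate. From then on, linear properties of the weights pass to the operators $\rho(g) = (\rho_i(g))_i$ by cancellation. The table shows what this replaces.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{.23\linewidth} p{.42\linewidth} p{.25\linewidth}}
\hline
Claim & \citet{mhks} & This work \\
\hline
$\rho_i$ is a homomorphism & Commute two group actions, then use surjectivity & Cancel $A_i$ \\
$\rho_i$ is irreducible & A second use of surjectivity, by contradiction & Cancel $A_i$ \\
No harmonic repeats & Schur orthogonality, applied to a sum of tensor products & The $\rho(g)$ span \\
No harmonic is missing & Implicit; follows from the formula $\sum_{\pi} (\dim \pi)^2 = |G|$ & The $\rho(g)$ are independent \\
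\hline
\end{tabular}
\end{center}

The original proof of the first two claims is already short, and our saving there is to derive both from one observation. The larger saving is in the last two claims, which no longer depend on any theorem of harmonic analysis.

\section{Mathematical Background}

Only definitions are needed. Throughout, $G$ is a finite group with identity $1$. Hilbert spaces are complex, finite-dimensional and non-zero, and $\dagger$ denotes the adjoint.

\subsection{Groups and Representations}

A \emph{unitary representation} is a homomorphism $\rho$ from $G$ to the unitary group $\mathrm{U}(V)$ of a Hilbert space $V$. It is \emph{irreducible}, or a \emph{harmonic}, if $0$ and $V$ are the only subspaces preserved by every $\rho(g)$. A linear map $S$ between the spaces of two representations $\rho$ and $\pi$ is \emph{equivariant} if $S\rho(g) = \pi(g)S$ for all $g$. It is an \emph{isomorphism} if it is also bijective.\footnote{For harmonics, requiring $S$ to be unitary gives the same classes. The eigenspaces of $S^\dagger S$ are invariant, so $S^\dagger S$ is a positive scalar and $S$ can be rescaled.}

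\subsection{Harmonic Analysis on Groups}

Let $\free{G} = \mathbb{C}^G$ be the space of signals on $G$, with its standard orthonormal basis $(\delta_g)_g$. As in \citet{mhks}, the space $\End(V)$ of operators on $V$ carries the scalar product
\begin{equation}\label{eq:product}
\langle B, C \rangle = \dim(V) \tr(B^\dagger C).
\end{equation}

\begin{definition}
Let $\rho_i \colon G \to \mathrm{U}(V_i)$, $i = 1, \ldots, k$, be a list with exactly one harmonic from each isomorphism class. The associated \emph{Fourier transform} sends $x \in \free{G}$ to the tuple with components
\[
\hat{x}_{\rho_i} = \sum_{g \in G} x_g \, \rho_i(g)^\dagger \in \End(V_i).
\]
\end{definition}

\section{Theoretical Results}

We work in the setting of \citet{mhks}. Fix Hilbert spaces $V_1, \ldots, V_k$ of dimensions $d_1, \ldots, d_k$, one for each neuron, and put $\mathcal{A} = \bigoplus_i \End(V_i)$. The weight space $\mathcal{W}$ consists of the functions $W = (W_i)_i \colon G \to \mathcal{A}$. We write $\|W_i\|^2 = \sum_g \|W_i(g)\|^2$, and we extend $W$ to a linear map $\free{G} \to \mathcal{A}$ by $W(x) = \sum_g x_g W(g)$.

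The group acts on weights by translation, $(g \cdot W)(h) = W(g^{-1}h)$. Unitary operators act on a neuron by composition on the right, which is the convention in the original proofs. A \emph{model} is a map $\varphi$ from $\mathcal{W}$ to a set $\mathcal{H}$.

\begin{definition}[\citealp{mhks}]\label{def:sym}
A model $\varphi$ has \emph{unitary symmetries} if the following holds. Whenever $\varphi(W) = \varphi(W')$ and $\|W_i\| = \|W_i'\|$ for all $i$, there are $U_i \in \mathrm{U}(V_i)$ with $W_i(h) = W_i'(h)\,U_i$ for all $i$ and all $h \in G$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\varphi$ be a model with unitary symmetries, and let $W \in \mathcal{W}$ satisfy:
\begin{itemize}
\setlength\itemsep{0em}
\item $\varphi(g \cdot W) = \varphi(W)$ for every $g \in G$.
\item Each linear map $W_i \colon \free{G} \to \End(V_i)$ is onto.
\end{itemize}
Then each $A_i = W_i(1)$ is invertible, and there are harmonics $\rho_i \colon G \to \mathrm{U}(V_i)$ with
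\[
W_i(g) = A_i \, \rho_i(g)^\dagger \qquad \text{for all } g \in G.
\]
\end{theorem}

The proof is in Appendix \ref{app:main}. Orthonormal weights give the whole Fourier transform.

\begin{corollary}\label{cor:fourier}
Let $\varphi$ be a model with unitary symmetries, and let $W \in \mathcal{W}$ satisfy:
\begin{itemize}
\setlength\itemsep{0em}
\item $\varphi(g \cdot W) = \varphi(W)$ for every $g \in G$.
\item $|G|^{-1/2}\, W \colon \free{G} \to \mathcal{A}$ is unitary.
\end{itemize}
Then $W_i(x) = A_i \, \hat{x}_{\rho_i}$, where $\rho_1, \ldots, \rho_k$ contains exactly one harmonic from each isomorphism class and every $A_i$ is unitary.
\end{corollary}

The proof is in Appendix \ref{app:fourier}. Here a unitary map is a bijective isometry, as it is in the original proof. An isometry alone would not suffice: for the trivial group and two scalar neurons, $W(1) = (1,1)/\sqrt{2}$ repeats a harmonic.

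\begin{remark}
The original corollary describes the factors as having Frobenius norm $1$. For $d_i = 1$ this is the same as being unitary. For $d_i > 1$ it requires a rescaling of the norm, because the Fourier transform itself has $A_i = I$, whose norm under \eqref{eq:product} is $d_i$. Once the norm is scaled so that $\|I\| = 1$, every unitary operator has norm $1$, and our conclusion is the stronger one.

Alternatively, one may drop the factor $\dim(V)$ from \eqref{eq:product}. The computation \eqref{eq:unitary} below then gives $A_iA_i^\dagger = d_i I$. In that case the operator $A_i^{-1}$, which takes $W_i(x)$ to $\hat{x}_{\rho_i}$, has ordinary Frobenius norm $1$.
\end{remark}

When $\mathcal{H}$ consists of functions of an input $x$, the first hypothesis of both results follows from invariance in $x$, provided that $\varphi(W, g \cdot x) = \varphi(g^{-1} \cdot W, x)$. This is the \emph{adjunction property} of \citet{mhks}.

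\subsection{Extensions}\label{sec:ext}

\citet{mhks} ask what happens for signals on a set $\mathcal{S}$ on which $G$ acts with stabilizers. Cancellation gives an answer when the action is transitive. Take weights $W \colon \mathcal{S} \to \mathcal{A}$ satisfying the hypotheses of Theorem \ref{thm:main}, with $\mathbb{C}^{\mathcal{S}}$ in place of $\free{G}$, and fix $s \in \mathcal{S}$. The proof in Appendix \ref{app:main} applies unchanged to the function $h \mapsto W_i(h \cdot s)$, which takes all the values of $W_i$. It gives $W_i(g \cdot s) = W_i(s) \rho_i(g)^\dagger$, with $W_i(s)$ invertible and $\rho_i$ a harmonic. If $g \cdot s = s$, cancelling $W_i(s)$ yields $\rho_i(g) = I$. So the harmonics that arise are trivial on the stabilizer of $s$.

\subsection{Example: Spectral Networks}

The motivating models of the theory are the Spectral Networks of \citet{sanborn} and \citet{mhks}. For a single neuron $W \colon G \to \End(V)$ and an order $n \geq 1$, such a network computes
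\begin{equation}\label{eq:spectral}
\varphi(W, x) = W(x)^{\otimes n} \sum_{h \in G} \overline{x}_h \big(W(h)^\dagger\big)^{\otimes n} = \sum_{h \in G} \overline{x}_h \big( W(x) W(h)^\dagger \big)^{\otimes n}.
\end{equation}

\begin{proposition}[\citealp{mhks}]\label{prop:spectral}
The model \eqref{eq:spectral} has unitary symmetries.
\end{proposition}

The proofs of Theorem \ref{thm:main} and Corollary \ref{cor:fourier} do not use this proposition, but it too can be proved more simply. The original argument goes through three lemmas, involving polar decompositions and tensor roots of positive matrices. In Appendix \ref{app:spectral} we take traces instead.

\section{Conclusions, Limitations, and Future Work}

We derived the emergence of harmonics in invariant networks from the invertibility of one weight in each neuron. The argument is elementary, and it is the same for commutative and non-commutative groups.

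It concerns exact invariance only. We have not revisited the separate result of \citet{mhks} on recovering a group from approximately invariant weights. A quantitative form of cancellation, in terms of the smallest singular value of $A_i$, is a natural direction to explore there.

In addition, Section \ref{sec:ext} requires the weights on a single orbit to span $\End(V_i)$. If they span it only when several orbits are combined, no individual weight need be invertible, and a different argument is required.

\appendix

\section{Proofs of Theoretical Results}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Translation preserves norms, so Definition \ref{def:sym} applies to $g^{-1} \cdot W$ and $W$. It gives unitary operators $\rho_i(g)$ with
\begin{equation}\label{eq:shift}
W_i(gh) = W_i(h)\, \rho_i(g)^\dagger \qquad \text{for all } g, h \in G.
\end{equation}
At $h = 1$ this reads $W_i(g) = A_i \rho_i(g)^\dagger$. Since $W_i$ is onto,
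\begin{equation}\label{eq:span}
\End(V_i) = A_i \cdot \spn\{\rho_i(g)^\dagger : g \in G\}.
\end{equation}
The left side contains $I$, so $A_i$ is invertible. Cancelling $A_i$ in \eqref{eq:shift} gives $\rho_i(gh)^\dagger = \rho_i(h)^\dagger \rho_i(g)^\dagger$, so $\rho_i$ is a homomorphism. Cancelling $A_i$ in \eqref{eq:span} shows that the operators $\rho_i(g)^\dagger = \rho_i(g^{-1})$ span $\End(V_i)$. An invariant subspace is therefore preserved by every operator, so it is $0$ or $V_i$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:fourier}}\label{app:fourier}

\begin{proof}
Since $W$ is bijective, the $W(g)$ form a basis of $\mathcal{A}$ and Theorem \ref{thm:main} applies. It gives $W(g) = A\rho(g^{-1})$, where $\rho = (\rho_i)_i$ and $A = (A_i)_i$ is invertible. Cancelling $A$, we find that \emph{the $\rho(g)$ form a basis of $\mathcal{A}$}. Fix orthonormal bases of the $V_i$, and regard operators as matrices.

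\medskip\noindent\emph{No harmonic repeats.} A relation $\rho_j(g) = S\rho_i(g)S^{-1}$ for all $g$ would extend linearly to $B_j = SB_iS^{-1}$ for all $B \in \mathcal{A}$. For $i \neq j$ this fails at $B_i = 0$, $B_j = I$.

\medskip\noindent\emph{No harmonic is missing.} Let $\pi$ be a harmonic on a space $T$, and let $0 \neq t \in T$. Define a non-zero linear map $\Phi \colon \mathcal{A} \to T$ on the basis by $\Phi(\rho(h)) = \pi(h)t$. Then $\Phi(\rho(g)B) = \pi(g)\Phi(B)$ for $B = \rho(h)$, and hence for all $B$. Under left multiplication by $\rho$, the space $\mathcal{A}$ is the direct sum of its columns, and each column is a copy of some $V_i$. So $\Phi$ restricts to a non-zero equivariant map $V_i \to T$ for some $i$. The kernel and image of this map are invariant, so by irreducibility it is an isomorphism.

\medskip\noindent\emph{Each $A_i$ is unitary.} The functions $g \mapsto \sqrt{d_i/|G|}\, W_i(g)_{ab}$ are the rows of the unitary map $|G|^{-1/2}W$ in orthonormal coordinates, so they are orthonormal. Averaging $A_iA_i^\dagger = W_i(g)W_i(g)^\dagger$ over $g$ gives
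\begin{equation}\label{eq:unitary}
(A_iA_i^\dagger)_{ac} = \sum_{b=1}^{d_i} \frac{1}{|G|} \sum_{g \in G} W_i(g)_{ab} \overline{W_i(g)_{cb}} = \sum_{b=1}^{d_i} \frac{I_{ac}}{d_i} = I_{ac}.
\end{equation}
Finally, $W_i(x) = A_i \sum_g x_g \rho_i(g)^\dagger = A_i \hat{x}_{\rho_i}$ by linearity.
\end{proof}

\subsection{Proof of Proposition \ref{prop:spectral}}\label{app:spectral}

\begin{proof}
Suppose that $\varphi(W) = \varphi(W')$, and fix $h \in G$. Put $P(x) = W(x)W(h)^\dagger$ and $Q(x) = W'(x)W'(h)^\dagger$, and consider the linear forms $p = \tr P$ and $q = \tr Q$. Applying $\partial / \partial \overline{x}_h$ to \eqref{eq:spectral} gives $P^{\otimes n} = Q^{\otimes n}$. Taking the trace over all the factors, and over all but one, gives the polynomial identities
\[
p^n = q^n, \qquad p^{n-1}P = q^{n-1}Q.
\]
The numbers $p(\delta_h)$ and $q(\delta_h)$ are non-negative, so the first identity makes them equal. If they vanish, then $W(h) = W'(h) = 0$ and $P = Q = 0$. Otherwise, factoring $p^n - q^n$ gives $p = \zeta q$ for a root of unity $\zeta$, and evaluating at $\delta_h$ gives $\zeta = 1$. Cancelling the non-zero polynomial $p^{n-1}$ again gives $P = Q$.

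Thus $W(g)W(h)^\dagger = W'(g)W'(h)^\dagger$ for all $g, h$. In other words, the families $W(h)^\dagger v$ and $W'(h)^\dagger v$, indexed by $h \in G$ and $v \in V$, have the same scalar products. We finish with the standard Gram matrix argument. Corresponding linear combinations have equal norms, so $W(h)^\dagger v \mapsto W'(h)^\dagger v$ defines a linear isometry between the spans. Extend it to $U \in \mathrm{U}(V)$. Then $UW(h)^\dagger = W'(h)^\dagger$, that is, $W(h) = W'(h)U$ for all $h$.
\end{proof}

\end{document}
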